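# Feedback delay and control-dependent noise fix Fitts's index of performance to within one bit per delay in linear limb models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitts's law says that the duration of an aimed movement grows linearly with the logarithm of the ratio of distance to target size. It is often attributed to control-dependent noise, but derivations from that noise examine particular strategies and leave open whether others could be faster. This paper treats all strategies, including nonlinear, randomized and learning ones that choose their own duration. The limb is any controllable linear system in which every nonzero command is noisy, feedback is delayed, and the movement must stop in the target. We study the optimal index of performance: the limiting number of bits of accuracy gained per unit of mean movement time, from the least favorable start. We prove that it exists, and that a rate computed from linear matrix inequalities determines it to within 0.92 bit per delay. This error bound is independent of the limb, its dimension and the noise level. When the computed rate is positive, optimal movements therefore obey the logarithmic law asymptotically. The delay is essential. If each actuator has one noise direction and these directions span the input space, a limb without delay can be stopped exactly on the target in any prescribed time. For a published arm model with a 200 ms delay and no force field, the index lies between 9.1 and 13.8 bits per second.

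**Keywords** Fitts's law · Control-dependent noise · Feedback delay · Stochastic optimal control

## 1 Introduction

The trade-off between speed and accuracy is one of the best documented regularities of human movement. For a target of size $\gamma$ at distance $d$, the duration $t_f$ is usually described by one of the formulas

$$t_f=\alpha_0+\alpha_1\log_2(2d/\gamma),\qquad t_f=\alpha_0(d/\gamma)^{\alpha_1}. \tag{1}$$

Fitts (1954) interpreted the number of bits gained per second, his *index of performance*, as a capacity of the motor system. Later explanations used successive corrections (Keele 1968; Crossman and Goodeve 1983; Meyer et al. 1988), optimal open-loop commands under control-dependent noise (Harris and Wolpert 1998; Tanaka et al. 2006), and linear feedback under such noise (Qian et al. 2013).

Pang et al. (2022) showed that a near-optimal linear feedback can be learned despite control-dependent noise, and tested the learned policies against (1). Both formulas fitted their simulations. They also noted that it is unsettled whether the central nervous system prescribes the duration in advance. Their test raises a more basic question. A capacity should limit every strategy, while a logarithmic duration is to be expected from any exponentially stable feedback, even without noise. Does the noise force Fitts's law on *all* policies, and if so, with what slope?

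Mean-square control theory does not answer this question. A controller that stops when it succeeds can profit from favorable noise, whereas second moments are dominated by unfavorable noise.

We answer the question for linear limbs in which every nonzero command is noisy. With a feedback delay $h>0$, the optimal index of performance is at least a computable rate $\rho$. When $\rho>0$, it exceeds $\rho$ by less than one bit per delay (Theorem 1). Every positive rate below $\rho$ can be attained almost surely without knowing the dynamics (Theorem 2). For a class of noise models that includes the one of Pang et al. (2022), the slope $\alpha_1$ is of order $h$ for short delays, and the law disappears at $h=0$ (Theorem 3).

Section 2 develops the theory and Sect. 3 applies it to arm reaching. Section 4 compares it with earlier work, and Sect. 5 concludes. The longer proofs are in the appendices.

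## 2 Theory of optimal movement time

### 2.1 Problem formulation

Let $x\in\mathbb R^n$ be the deviation of the limb from rest at the target and $u\in\mathbb R^m$ the motor command. As in Pang et al. (2022),

$$\mathrm dx=(Ax+Bu)\,\mathrm dt+B\sum_{k=1}^qC_ku\,\mathrm dw_k,\qquad x(0)=x_0, \tag{2}$$

where $w=(w_1,\dots,w_q)$ is a standard Brownian motion. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $c$ for positive constants that may change from line to line.

**Assumption 1** The pair $(A,B)$ is controllable, $B$ has full column rank, and $\sum_kC_k^TC_k>0$.

A *policy with delay $h$* is a measurable rule that computes $u(t)$ from $t$, the states $x(s)$ for $0\le s\le\max\{t-h,0\}$, and a random element $\zeta$ independent of $w$. The command must be locally square integrable almost surely. For $h>0$, Eq. (2) is then solved one delay at a time. Let $\mathcal F_t$ be generated by $\zeta$ and by $w$ up to time $t$.

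A *movement* is a policy together with a finite stopping time $t_f$, determined by the state history and $\zeta$, such that $u(t)=0$ for $t\ge t_f$. For $L=\ln(d/\gamma)>0$, the optimal movement time is

$$T(L)=\inf\ \sup_{|x_0|\le d}\mathbb E\,t_f. \tag{3}$$

The infimum is over movements with $|x(t_f)|\le\gamma$ almost surely for every $|x_0|\le d$. Since (2) is homogeneous, it depends on $d$ and $\gamma$ only through $L$. The *index of performance* is

$$\mathrm{IP}=\lim_{L\to\infty}L/T(L),$$

with $L/\infty=0$. It is measured in nats per second, so the slope of the logarithmic law is $\alpha_1=\ln2/\mathrm{IP}$.

**Remark 1** We require the movement to stop, because an unrestricted controller could otherwise sweep through the target. The choice of norm does not affect IP. If the state is observable from the hand position, one may therefore require instead that the hand stay in the target for a fixed period after the command ends. Force limits and sensory noise only restrict the available policies, so our lower bounds on movement time cover them.

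### 2.2 Predictive feedback

Let Assumption 1 hold and let $h>0$. Put $D_k=e^{Ah}BC_k$. For symmetric $P$ and real $r$, define

$$\Sigma(P)=\sum_kD_k^TPD_k,\qquad \theta_r(P)=\begin{bmatrix}A^TP+PA+2rP&PB\\B^TP&e^{2rh}\Sigma(P)\end{bmatrix},$$

and set

$$\rho=\min\{r:\ \theta_r(P)\ge0\text{ for some }P\ge0,\ \|P\|=1\}. \tag{4}$$

This minimum exists. The set contains all large $r$, because $\Sigma(I)>0$. It is closed by compactness, and testing $\theta_r(P)$ on a top eigenvector of $P$ gives $r\ge-\|A\|$. Since $\theta_r(P)$ is nondecreasing in $r$ for $P\ge0$, the set is a half-line. After normalizing $P$ by its trace, $\rho$ can be computed by bisection on a linear matrix inequality.

Fix $P_*$ attaining (4) and write $|x|_*=(x^TP_*x)^{1/2}$. Then $|x|_*\le|x|$, with equality for a top eigenvector of $P_*$.

At time $t$, the commands up to $t+h$ are already determined. The prediction of $x(t+h)$ (Artstein 1982) is

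$$y(t)=e^{Ah}x(t)+\int_0^he^{A(h-s)}Bu(t+s)\,\mathrm ds.$$

With $\bar u(t)=u(t+h)$, it satisfies

$$\mathrm dy=(Ay+B\bar u)\,\mathrm dt+\sum_kD_ku\,\mathrm dw_k. \tag{5}$$

The following quantity combines the predicted error with the noise that the pending commands will cause:

$$V(t)=y(t)^TPy(t)+\int_0^he^{2rs}u(t+s)^T\Sigma(P)u(t+s)\,\mathrm ds. \tag{6}$$

**Lemma 1** *For every policy,*

$$\mathrm d(e^{2rt}V)=e^{2rt}\begin{bmatrix}y\\\bar u\end{bmatrix}^T\theta_r(P)\begin{bmatrix}y\\\bar u\end{bmatrix}\mathrm dt+2e^{2rt}\sum_ky^TPD_ku\,\mathrm dw_k. \tag{7}$$

*Proof* Apply Itô's formula to $e^{2rt}y^TPy+\int_t^{t+h}e^{2rs}u(s)^T\Sigma(P)u(s)\,\mathrm ds$. The second-order term cancels the contribution of the lower limit of the integral. ∎

The next controller has parameters $(\hat A,\hat B,K,N)$, where $N>h$ is the length of a block.

**Algorithm 1** (Predictive feedback in blocks)

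1. Set $t_0=0$.
2. Apply $u=0$ on $[t_0,t_0+h)$. If $|x(t_0)|\le\gamma$, leave the command off and set $t_f=t_0$.
3. Otherwise, on $[t_0+h,t_0+N)$ apply
$$u(t)=-K\Big[e^{\hat Ah}x(t-h)+\int_{t-h}^te^{\hat A(t-s)}\hat Bu(s)\,\mathrm ds\Big].$$
4. Replace $t_0$ by $t_0+N$ and return to Step 2.

Call the parameters *$r$-contracting* if one block, run without the stopping test, gives

$$\mathbb E|x(N)|^2<e^{-2rN}|x_0|^2\quad\text{for all }x_0\ne0. \tag{8}$$

**Lemma 2** *For $0<r<\rho$ there are $r$-contracting parameters with rational entries.*

*Proof* Fix $r'\in(r,\rho)$. The adjoint of $\theta_{r'}$ maps $Z=\begin{bmatrix}X&Y^T\\Y&U\end{bmatrix}$ to

$$AX+XA^T+2r'X+BY+Y^TB^T+e^{2r'h}\sum_kD_kUD_k^T.$$

Some $Z\ge0$ has a negative definite image. Otherwise, separating the image of the positive semidefinite cone from the negative definite cone would give a nonzero $P\ge0$ with $\theta_{r'}(P)\ge0$, contrary to (4). By perturbation we may take $Z>0$.

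Set $K=-YX^{-1}$ and $\mathcal L(P)=[I,-K^T]\,\theta_{r'}(P)\,[I,-K^T]^T$. Since $U\ge KXK^T$, the adjoint satisfies $\mathcal L^*(X)<0$. The operator $\mathcal L^*$ propagates the second moments of a linear Itô equation. Its semigroup is therefore positive, and $\mathcal L^*(X)<0$ makes it exponentially stable. Hence $P=\int_0^\infty e^{t\mathcal L}(I)\,\mathrm dt$ is positive definite and $\mathcal L(P)=-I$.

Take $\hat A=A$ and $\hat B=B$, so that $\bar u=-Ky$. By (7) at rate $r'$, $\mathbb EV(t)\le ce^{-2r't}|x_0|^2$. Since $P>0$ and $\Sigma(P)>0$, the Itô isometry gives $\mathbb E|x(t+h)|^2\le c\,\mathbb EV(t)$. Thus (8) holds for a large integer $N$.

The left side of (8) is a quadratic form in $x_0$. By Gronwall's inequality, its coefficients depend continuously on $(\hat A,\hat B,K)$. These matrices can therefore be made rational. ∎

### 2.3 A limit for all policies

During one delay, the controller cannot change the intensity of the noise in (5). The next lemma shows that it then cannot make a quadratic cost unusually small very often. Let $\xi$ be a standard normal variable and put

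$$\mu_\eta=\mathbb E|\xi|^{-\eta}\quad(0<\eta<1),\qquad \kappa=-\mathbb E\ln|\xi|=\frac{\gamma_{\rm E}+\ln2}{2}=0.6351\ldots,$$

where $\gamma_{\rm E}$ is Euler's constant. In bits, $\kappa/\ln2<0.92$.

**Lemma 3** *On $[0,h]$ let $\mathrm dy=(Ay+B\bar u)\,\mathrm dt+G(t)\,\mathrm dw$, with deterministic $y(0)$ and deterministic square-integrable $G$. Let*

$$J=y(h)^TPy(h)+\int_0^h\bar u^TR(t)\bar u\,\mathrm dt,$$

*where $P\ge0$ and $R(t)\ge0$ is continuous. Suppose that $\mathbb EJ\ge J_0>0$ for every linear feedback $\bar u=-K(t)y$ with continuous deterministic $K$. Then every progressively measurable, almost surely square-integrable $\bar u$ satisfies*

$$\mathbb Ee^{-\lambda J}\le(1+2\lambda J_0)^{-1/2}\quad(\lambda>0), \tag{9}$$

$$\mathbb EJ^{-\eta/2}\le\mu_\eta J_0^{-\eta/2}\quad(0<\eta<1). \tag{10}$$

*Proof* Replacing $R$ by $R+\varepsilon I$ preserves the hypothesis, and (9) passes to the limit $\varepsilon\downarrow0$. We may thus assume $R>0$.

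We first show, following Jacobson (1973), that a linear feedback maximizes $\mathbb Ee^{-\lambda J}$. Let $M=BR^{-1}B^T+2\lambda GG^T$ and

$$\Pi(t)=\int_t^he^{A(h-s)}M(s)e^{A^T(h-s)}\,\mathrm ds,$$

$$S(t)=e^{A^T(h-t)}P^{1/2}\big[I+P^{1/2}\Pi(t)P^{1/2}\big]^{-1}P^{1/2}e^{A(h-t)}.$$

Then $S\ge0$, $S(h)=P$, and $\dot S+A^TS+SA=SMS$ almost everywhere. The process

$$F(t)=y^TSy+\int_t^h\operatorname{tr}(G^TSG)\,\mathrm ds+\int_0^t\bar u^TR\bar u\,\mathrm ds$$

is nonnegative and ends at $J$. By Itô's formula, the drift of $e^{-\lambda F}$ is

$$-\lambda e^{-\lambda F}\,\big|R^{1/2}(\bar u+R^{-1}B^TSy)\big|^2.$$

So $e^{-\lambda F}$ is a bounded supermartingale, and it is a martingale for $\bar u=-R^{-1}B^TSy$. Since $F(0)$ does not depend on the control, it suffices to prove (9) for this feedback.

Under it, $J$ is the squared norm of a Gaussian element of $\mathbb R^n\times L^2([0,h];\mathbb R^m)$. Diagonalizing the covariance gives $J=\sum_i(a_i+b_i\xi_i)^2$ with independent standard normal $\xi_i$. Using $e^{-t}\le(1+2t)^{-1/2}$ for $t\ge0$,

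$$\mathbb Ee^{-\lambda(a_i+b_i\xi_i)^2}=\frac{\exp\big(-\lambda a_i^2/(1+2\lambda b_i^2)\big)}{(1+2\lambda b_i^2)^{1/2}}\le\big(1+2\lambda(a_i^2+b_i^2)\big)^{-1/2}.$$

The product of these bounds is at most $(1+2\lambda\,\mathbb EJ)^{-1/2}$, which proves (9).

The right side of (9) equals $\mathbb Ee^{-\lambda J_0\xi^2}$. Integrating both sides against $\lambda^{\eta/2-1}\,\mathrm d\lambda$ gives (10). ∎

The maximizing feedback changes with $\lambda$, but the bound (9) holds for each policy at every $\lambda$. This is what lets a linear theory constrain nonlinear policies. The main result follows; its proof and that of its corollary are in Appendix A.

**Theorem 1** *Let Assumption 1 hold, let $h>0$, and put $\bar\rho=\max\{0,\rho+\kappa/h\}$. Then* IP *exists and*

$$\rho\le\mathrm{IP}\le\bar\rho. \tag{11}$$

*More precisely:*

*(i) For $0<r<\rho$, Algorithm 1 with $r$-contracting parameters gives $T(L)\le L/r+c_r$ for all $L>0$, with $c_r$ independent of $L$.*

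*(ii) If $|x_0|_*>0$, every movement with $\mathbb Et_f<\infty$ and $\mathbb E|x(t_f)|^2\le\gamma^2$ satisfies*

$$\bar\rho\,(\mathbb Et_f+2h)\ge\ln\frac{|x_0|_*}{\gamma}-2\|A\|h. \tag{12}$$

*(iii) For each $r>\bar\rho$ there are $c,\varepsilon>0$ with the following property. For every policy and all $0<\gamma<|x_0|_*$, the probability that $|x(t)|\le\gamma$ throughout some interval of length $h$ beginning before time $r^{-1}\ln(|x_0|_*/\gamma)$ is at most $c(\gamma/|x_0|_*)^\varepsilon$.*

When $\rho>0$, the optimal duration is thus $(\alpha_1+o(1))\log_2(d/\gamma)$ with $0<\alpha_1<\infty$, which excludes the power law at high accuracy. By (ii), the limit $\bar\rho$ also applies when accuracy is measured by the root-mean-square endpoint error. By (iii), it cannot be beaten by tolerating a fixed percentage of misses, or by keeping the command on while dwelling in the target.

**Corollary 1** *Under the assumptions of Theorem 1, replace each $C_k$ by $\sigma C_k$. As $\sigma\downarrow0$,*

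$$\mathrm{IP}=\frac1h\Big(\ln\frac1\sigma+O\big(\ln\ln\tfrac1\sigma\big)\Big),\qquad \frac{\mathrm{IP}}{\rho}\to1.$$

For small noise, linear predictive feedback is therefore asymptotically optimal among all policies, and the leading term does not depend on the limb.

### 2.4 Movement without a known model

The upper bound in (11) applies to every learning mechanism. The lower bound survives, pathwise, when the dynamics are unknown. We use the dense-search idea of Mårtensson (1985).

**Theorem 2** *Fix $r,h>0$. For each $\gamma$ there is a controller, constructed without knowledge of $A$, $B$ or the $C_k$, with the following property. For every system satisfying Assumption 1 with $\rho>r$, and every $x_0\ne0$,*

$$t_f\le\frac1r\ln\frac{|x_0|}{\gamma}+\Xi\qquad(0<\gamma\le|x_0|),$$

*where $\Xi$ is almost surely finite and does not depend on $\gamma$.*

*Proof* List the rational parameter sets of Algorithm 1 so that each occurs infinitely often. Stage $i$ begins at a block boundary $t_i$ and uses the $i$th set, with block length $N_i$. It ends at the first block boundary $t$ at which

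$$|x(t)|>2e^{-r(t-t_i)}|x(t_i)|.$$

The pause in Step 2 leaves time for this decision.

First run this process without the stopping test, so that it does not involve $\gamma$. In a stage with $r$-contracting parameters, $e^{2r(t-t_i)}|x(t)|^2$ is a supermartingale along the block boundaries. By the maximal inequality, that stage ends with conditional probability at most $1/4$. Lemma 2 provides infinitely many such entries in the list, so almost surely some stage $i$ never ends.

Restoring the stopping test gives the claim with $\Xi=t_i+N_i+r^{-1}\ln^+(2|x(t_i)|/|x_0|)$. ∎

Ignorance of the dynamics thus costs only a random intercept. We make no claim about its mean, and the search is not proposed as a neural mechanism.

### 2.5 The role of the delay

The rate $\rho$ stays bounded as $h\downarrow0$, but the term $\kappa/h$ does not. For common noise models this divergence is real.

**Assumption 2** There are commands $\omega_1,\dots,\omega_m$ and a basis $g_1,\dots,g_m$ of $\mathbb R^m$ such that $\sum_kC_k\omega_j\omega_j^TC_k^T=g_jg_j^T$ for each $j$.

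In words, the command $\omega_j$ produces noise in the single direction $g_j$. This holds for a noisy single input, for independent multiplicative noise in each actuator, and for the arm of Sect. 3.

**Theorem 3** *Let Assumptions 1 and 2 hold.*

*(i) If $h=0$, then for every prescribed $t_f>0$ there is a policy such that, for every $x_0$, $x(t_f)=0$ almost surely and $\mathbb E\sup_t|u(t)|^{1/2}\le c|x_0|^{1/2}$.*

*(ii) There are $c,c'>0$ such that $c/h\le\mathrm{IP}\le\kappa/h+c'$ for all sufficiently small $h>0$.*

The proof is in Appendix B. The controller turns on a strong command and turns it off once the noise has produced the displacement it needs. Under a limit $|u|\le U$, the policy in (i) still lands exactly with probability at least $1-c(|x_0|/U)^{1/2}$.

**Remark 2** Some condition on the noise is needed. Take $A=0$, $B=I_3$ and $\sum_kC_kuu^TC_k^T=\sigma^2|u|^2I_3$. By Itô's formula, $e^{-t/(2\sigma^2)}|x|^{-1/2}$ is a supermartingale until the target is reached. Hence $\mathbb Et_f\ge\sigma^2\ln(|x_0|/\gamma)$ even without delay.

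### 2.6 An example: single integrator

For $\mathrm dx=u\,\mathrm dt+\sigma u\,\mathrm dw$, definition (4) reduces to

$$2\rho\sigma^2e^{2\rho h}=1. \tag{13}$$

In particular, $\rho\le1/(2\sigma^2)$.

From a known state $x$, apply the constant command $x/(\sigma\sqrt{2\varepsilon})$ for a time $\varepsilon$, wait one delay, and repeat. Each repetition multiplies the state by an independent copy of $1+\sqrt{\varepsilon/2}/\sigma+\xi/\sqrt2$. The Poisson representation of the noncentral chi-square law gives

$$\mathbb E\ln|1+\xi/\sqrt2|=\frac1{2e}\sum_{j\ge0}\frac{\psi(j+1/2)}{j!}=-0.242\ldots,$$

where $\psi$ is the digamma function. Applying the renewal theorem to the random walk $\ln|x|$ and letting $\varepsilon\downarrow0$, we get $\mathrm{IP}\ge0.24/h$.

Since $\rho h\to0$ as $h\downarrow0$, the constant $\kappa$ in Theorem 1 cannot be replaced by a number below $0.24$. The best universal constant lies between $1/3$ bit and $0.92$ bit.

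## 3 Application to arm reaching

### 3.1 Human arm movement model

We use the planar arm of Pang et al. (2022), with hand position $p$, velocity $v$, actuator state $a$ and external force $f$:

$$\dot p=v,\qquad m_0\dot v=a-bv+f,\qquad \tau\,\mathrm da=(u-a)\,\mathrm dt+C_1u\,\mathrm dw_1+C_2u\,\mathrm dw_2,$$

$$C_1=\begin{bmatrix}c_1&0\\c_2&0\end{bmatrix},\qquad C_2=\begin{bmatrix}0&c_2\\0&c_1\end{bmatrix}.$$

Their parameters, in SI units, are $m_0=1.3$, $b=10$, $\tau=0.05$, $c_1=0.075$ and $c_2=0.025$. Thus $\sum_kC_k^TC_k=\sigma^2I$ with $\sigma^2=0.00625$.

Both assumptions hold, with coordinate vectors $\omega_j$, $g_1=(c_1,c_2)^T$ and $g_2=(c_2,c_1)^T$. Their model has no delay, so by Theorem 3 it does not force either law in (1). The reported fits describe the linear policies that were learned.

We now add a delay $h=0.2$ s, a classical estimate for visual corrections (Keele and Posner 1968).

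### 3.2 Reaching in the null field

**Proposition 1** *Let $f=0$, and let $\rho_0$ solve (13). If $\rho_0\le\min\{b/m_0,1/\tau\}$, then $\rho=\rho_0$.*

*Proof* Define $\chi=Hx=bp+m_0v+\tau a$, so that $HA=0$ and $HB=I$. For $P=H^TZH$, the quadratic form of $\theta_r(P)$ is

$$2r\chi^TZ\chi+2\chi^TZu+e^{2rh}\sum_ku^TC_k^TZC_ku.$$

It is nonnegative for $Z=I$ and $r=\rho_0$. Hence $\rho\le\rho_0$.

Suppose that $0<r<\rho_0$ and $\theta_r(P)\ge0$ for some nonzero $P\ge0$. Then $x^TPx$ is nondecreasing along $\dot x=(A+rI)x$. This flow tends to zero on $\ker H$, where $A$ has eigenvalues $-b/m_0$ and $-1/\tau$. So $P$ vanishes there, and $P=H^TZH$ with $0\ne Z\ge0$.

Take for $u$ a unit top eigenvector of $Z$, and put $\chi=-u/(2r)$. The form is then at most $\|Z\|\big(\sigma^2e^{2rh}-1/(2r)\big)<0$, a contradiction. ∎

For $h=0.2$ we have $\rho_0\approx6.34$, below $b/m_0\approx7.69$. Theorem 1 gives

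$$9.1\ \text{bits/s}\ \le\ \mathrm{IP}/\ln2\ \le\ 13.8\ \text{bits/s}.$$

Fitts (1954) reported roughly 10–12 bits per second. No cost weights enter our interval. The agreement is only illustrative, since IP is a high-accuracy limit and depends on the assumed delay.

### 3.3 Reaching in the divergent force field

Let $f=(\beta p_x,0)^T$ with $\beta=300$, as in Pang et al. (2022). Let $\lambda_+\approx11.82$ be the positive root of $m_0\lambda^2+b\lambda=\beta$. The coordinate

$$\chi=(1+\tau\lambda_+)\big[(b+m_0\lambda_+)p_x+m_0v_x\big]+\tau a_x$$

satisfies

$$\mathrm d\chi=(\lambda_+\chi+u_x)\,\mathrm dt+c_1u_x\,\mathrm dw_1+c_2u_y\,\mathrm dw_2.$$

Choose $P$ with $x^TPx=\chi^2$. Then $\theta_r(P)\ge0$ whenever $2(r+\lambda_+)c_1^2e^{2(r+\lambda_+)h}\ge1$. For $h=0.2$, this holds at $r+\lambda_+=6.53$. Hence $\rho+\kappa/h<-2$, and (12) gives $T(L)=\infty$ for all large $L$.

No policy with this delay, however it is learned, reaches small targets from every start in finite mean time. Within this model, the task needs a faster pathway or a change in the mechanics of the limb. This agrees with the adaptation of impedance observed by Burdet et al. (2001).

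## 4 Discussion

### 4.1 Earlier derivations of Fitts's law

The iterative-corrections model (Keele 1968; Crossman and Goodeve 1983) assumes that each correction takes a fixed time and leaves a fixed fraction of the error. Its slope has the form of the leading term in Corollary 1. Here that form is derived as the optimum over all policies.

Gori and Rioul (2020) and Nakahira et al. (2019) obtain the law from a postulated communication channel with a given capacity or data rate. Our controller receives the entire delayed state exactly, and the limit comes from the motor noise and the delay.

### 4.2 Control under multiplicative noise

Mean-square stabilization under multiplicative noise is classical (Willems and Willems 1976). It has been treated with input delay (Zhang and Xu 2017) and with sampled measurements (Cheng and Chen 2026). Jia et al. (2025) study the best mean-square rate. Lemmas 1 and 2 are a self-contained version of this theory, and we do not claim them as new.

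The closest earlier work is the control capacity of Ranade and Sahai (2019). For scalar discrete-time systems, they compute both a logarithmic and a second-moment capacity and show that the two differ. Theorem 1 bounds the corresponding difference by one constant for delayed systems of every dimension, with any number of inputs and noise sources. The new step is to use Jacobson's linear optimality at all risk parameters together, which turns a mean-square certificate into a bound on negative moments.

The stopping device behind Theorem 3 is related to the construction of Dudley (1977).

### 4.3 Prescribed and free duration

Letting $\lambda\downarrow0$ in (9) gives $\mathbb EJ\ge J_0$ for every policy. Used in Appendix A, this yields $\mathbb E|x(t)|^2\ge ce^{-2\rho t}|x_0|_*^2$ at every prescribed time $t$. Together with Lemma 2, it identifies a positive $\rho$ as the index of performance for prescribed duration and mean-square accuracy.

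Freeing the duration therefore gains less than one bit per delay. The relative gain vanishes for small noise, but it can be arbitrarily large for short delays (Sect. 2.6).

### 4.4 Limitations

The dynamics are linear, the noise is white, and there is a single delay. The controllers we construct use exact delayed measurements and have no deterministic force limit. Theorem 3(i) exploits the white-noise idealization, so it describes what the delay-free model permits rather than what a person can do. We have not determined the exact value of IP inside (11), and we do not claim that $T(L)-L/\mathrm{IP}$ converges to an intercept.

## 5 Conclusion

For controllable linear limbs in which every command is noisy, delayed feedback imposes a limit on speed and accuracy that no strategy can evade. When the mean-square rate $\rho$ is positive, optimal movement time is asymptotically logarithmic, and linear predictive feedback comes within one bit per delay of the best index of performance. Under Assumption 2, the limit vanishes with the delay. In such models, Fitts's capacity is a joint consequence of motor noise and the time needed to learn what that noise has done.

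## Appendix A Proofs of Theorem 1 and Corollary 1

**Existence of the limit.** Put $a=\|A\|h$. One delay after a movement ends, the controller knows the current state $e^{Ah}x(t_f)$ exactly, and its norm is at most $e^a|x(t_f)|$. A second movement can then begin. By homogeneity and the strong Markov property of $w$,

$$T(L_1+L_2+a)\le T(L_1+a)+h+T(L_2+a).$$

The function $T(L+a)+h$ is thus nondecreasing and subadditive for $L>0$. It is either everywhere infinite or everywhere finite. In the second case Fekete's lemma applies, so in both cases $T(L)/L$ has a limit in $[0,\infty]$.

**Part (i).** Use the parameters of Lemma 2. By (8) and Markov's inequality, $\mathbb P(t_f>jN)\le\min\{1,e^{2L-2rjN}\}$. Summing over $j\ge0$,

$$\mathbb Et_f\le\frac Lr+N+\frac{N}{1-e^{-2rN}}.$$

**A supermartingale.** In (6) take $P=P_*$ and $r=\rho$, and write $V_j=V(jh)$.

If $\dot{\bar x}=A\bar x+Bu$ and $r\ge\rho$, integrating the inequality $\theta_r(P_*)\ge0$ gives

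$$|\bar x(0)|_*^2\le e^{2rt}|\bar x(t)|_*^2+e^{2rh}\int_0^te^{2rs}u^T\Sigma(P_*)u\,\mathrm ds. \tag{14}$$

For $\bar x(0)=x_0$ we have $\bar x(h)=y(0)$. Taking $t=h$ and $r=\rho$ therefore gives

$$V_0\ge e^{-2\rho h}|x_0|_*^2>0. \tag{15}$$

Now condition on $\mathcal F_{jh}$. This fixes $y(jh)$, $V_j$, and the command $u$ on $[jh,(j+1)h]$. On this interval, (5) is the system of Lemma 3 with $G=[D_1u,\dots,D_qu]$. Moreover, $V_{j+1}$ is its cost $J$, with $P=P_*$ and $R(s)=e^{2\rho s}\Sigma(P_*)$.

If $\bar u$ is replaced on this interval by a linear feedback, the stochastic integral in (7) has conditional mean zero. Since $\theta_\rho(P_*)\ge0$, the hypothesis of Lemma 3 holds with $J_0=e^{-2\rho h}V_j$. Consequently, for every policy,

$$\mathbb E\big[V_{j+1}^{-\eta/2}\mid\mathcal F_{jh}\big]\le\Lambda V_j^{-\eta/2},\qquad \Lambda=\mu_\eta e^{\eta\rho h}. \tag{16}$$

By induction all $V_j$ are positive almost surely, and $\Lambda^{-j}V_j^{-\eta/2}$ is a nonnegative supermartingale. Note that $\eta^{-1}\ln\Lambda\to\rho h+\kappa$ as $\eta\downarrow0$.

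**Part (ii).** Let $\nu=\lceil t_f/h\rceil$. The command vanishes after $t_f$, so $V_\nu\le e^{4a}|x(t_f)|^2$. Optional stopping and (15) give

$$\mathbb E\big[\Lambda^{-\nu}|x(t_f)|^{-\eta}\big]\le\big(e^{\rho h+2a}/|x_0|_*\big)^\eta.$$

The function $(s,t)\mapsto\Lambda^{-s}t^{-\eta/2}$ is convex for $t>0$, because its logarithm is. By Jensen's inequality, the left side is at least $\Lambda^{-\mathbb E\nu}\gamma^{-\eta}$. Take logarithms, divide by $\eta$, and let $\eta\downarrow0$:

$$(\rho h+\kappa)\,\mathbb E\nu\ge\ln(|x_0|_*/\gamma)-\rho h-2a.$$

Since $h\nu\le t_f+h$ and $\rho\le\bar\rho$, this implies (12).

Choosing $x_0$ with $|x_0|_*=|x_0|=d$ gives $\mathrm{IP}\le\bar\rho$. Part (i) gives $\mathrm{IP}\ge\rho$ when $\rho>0$, and this inequality is trivial otherwise.

**Part (iii).** Choose $r'\in(\bar\rho,r)$, and then $\eta$ so small that $\Lambda\le e^{\eta r'h}$. Fix $j$. Switching the command off from time $jh$ does not change $x(jh)$, and it makes $V_j\le e^{2a}|x(jh)|^2$. By (15), (16) and Markov's inequality,

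$$\mathbb P(|x(jh)|\le\gamma)\le c\,(\gamma/|x_0|_*)^\eta e^{\eta r'jh}.$$

An interval as in the statement contains a time $jh\le r^{-1}\ln(|x_0|_*/\gamma)+h$. Summing over these $j$ proves the claim with $\varepsilon=\eta(1-r'/r)$. ∎

**Corollary 1.** For $r=h^{-1}\ln(1/\sigma)$, the lower right block of $\theta_r(I)$ is positive definite and independent of $\sigma$. The upper left block is $A^T+A+2rI$. Hence $\theta_r(I)\ge0$ for small $\sigma$, and $\rho h\le\ln(1/\sigma)$.

Conversely, let $r=\max\{\rho,1\}$. A controllable system can steer a unit vector to zero in time $t\le1$ with $\int|u|^2\le ct^{-(2n-1)}$ (Seidman 1988). Apply (14) to such a control, with $t=1/r$ and $|\bar x(0)|_*=|\bar x(0)|=1$. This gives

$$1\le c\,\sigma^2e^{2rh}r^{2n-1}.$$

For small $\sigma$ it forces $r>1$, so $r=\rho$. Using $\rho h\le\ln(1/\sigma)$, we obtain

$$\rho h\ge\ln(1/\sigma)-(n-\tfrac12)\ln\ln(1/\sigma)-c.$$

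Both assertions now follow from (11). ∎

## Appendix B Proof of Theorem 3

**Scaling.** Scan the vectors $Bg_1,\dots,Bg_m,ABg_1,\dots,ABg_m,\dots$, keeping each one that is independent of its predecessors. This standard procedure yields a basis $\{A^iBg_j:0\le i<n_j\}$ with all $n_j\ge1$. Each $A^{n_j}Bg_j$ is a combination of basis vectors with exponents $i\le n_j$.

Let $S_\Delta$ have the columns $\Delta^iA^iBg_j$. Then $\tilde B=S_\Delta^{-1}B$ is independent of $\Delta$, and $A_\Delta=\Delta S_\Delta^{-1}AS_\Delta$ is a polynomial in $\Delta$. The pair $(A_0,\tilde B)$ is controllable, since $A_0$ shifts the coordinate vectors along each chain.

For a cycle of duration $\Delta$, put $z(s)=S_\Delta^{-1}x(\Delta s)$ and $\tilde u(s)=\sqrt\Delta\,u(\Delta s)$. With a rescaled Brownian motion $\tilde w$,

$$\mathrm dz=(A_\Delta z+\sqrt\Delta\,\tilde B\tilde u)\,\mathrm ds+\tilde B\sum_kC_k\tilde u\,\mathrm d\tilde w_k,\qquad0\le s\le1.$$

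By Assumption 2, $\sum_kC_k\omega_j\,\mathrm d\tilde w_k=g_j\,\mathrm dW_j$ for a scalar standard Brownian motion $W_j$. While a nonzero multiple of $\omega_j$ is applied, the increments of $W_j$ can be recovered from the state history.

**One cycle.** By controllability, the vectors $e^{-A_0s}\tilde Bg_j$ span $\mathbb R^n$ as $j$ varies and $s$ ranges over any interval. We can therefore choose $0<s_1<\dots<s_n<1$ and indices $j_l$ such that the vectors $e_l=e^{-A_0s_l}\tilde Bg_{j_l}$ form a basis. Suppose $|z(0)|=1$, and write $-z(0)=\sum_la_le_l$, where $|a_l|\le c$.

Let $M$ be large and $\Delta\le1/M$. Define

$$X_l(s)=M\big(W_{j_l}(s_l+s)-W_{j_l}(s_l)\big),\qquad \vartheta_l=\min\big\{1/M,\ \inf\{s:X_l(s)=a_l\}\big\}.$$

Apply $\tilde u=M\omega_{j_l}$ on $[s_l,s_l+\vartheta_l+M^{-3})$ for each $l$, and zero elsewhere. For large $M$ these pulses are disjoint and end before $1-M^{-3}$. The rule is admissible whenever $h\le\Delta M^{-3}$, and the controller then knows $z(1)$ at the end of the cycle.

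Variation of constants gives

$$e^{-A_\Delta}z(1)=\sum_l\big(X_l(\vartheta_l)-a_l\big)e_l+\mathcal E.$$

Each pulse makes three contributions to $\mathcal E$:

- Its drift has norm at most $c\sqrt\Delta\le cM^{-1/2}$.
- Replacing $e^{-A_\Delta s}$ by $e^{-A_0s_l}$ leaves a stochastic integral against $X_l$. Its integrand is at most $c/M$, and the quadratic variation of $X_l$ during the pulse is at most $2M$.
- The final increment $X_l(\vartheta_l+M^{-3})-X_l(\vartheta_l)$ has mean zero and variance $1/M$.

Hence $\mathbb E|\mathcal E|^2\le c/M$.

The stopped martingale $a_l-X_l$ does not change sign, so $\mathbb E|X_l(\vartheta_l)-a_l|=|a_l|$. By the reflection principle, $\mathbb P(X_l(\vartheta_l)\ne a_l)\le|a_l|M^{-1/2}$. The Cauchy–Schwarz inequality gives

$$\mathbb E|X_l(\vartheta_l)-a_l|^{1/2}\le|a_l|M^{-1/4}.$$

Thus $\mathbb E|z(1)|^{1/2}\le cM^{-1/4}$, with $c$ independent of $M$ and $\Delta$. Fix $M$ large, and extend the rule to all initial states by homogeneity. We obtain

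$$\mathbb E|z(1)|^{1/2}\le2^{-n}|z(0)|^{1/2},\qquad|\tilde u|\le c|z(0)|. \tag{17}$$

**Part (i).** Run cycles of durations $\Delta_i=2^{-i}\Delta_0$, where $\Delta_0=\min\{1/M,t_f/2\}$. Let $z_i$ be the scaled initial state of cycle $i$. Since $\|S_{\Delta/2}^{-1}S_\Delta\|\le2^{n-1}$, (17) gives $\mathbb E|z_i|^{1/2}\le c\,2^{-i}|x_0|^{1/2}$. In particular, $z_i\to0$ almost surely.

The command in cycle $i$ is at most $c|z_i|\Delta_i^{-1/2}$, so

$$\mathbb E\sup_t|u(t)|^{1/2}\le c|x_0|^{1/2}\sum_{i\ge0}2^{-3i/4}.$$

The command is therefore almost surely bounded, and $x$ is continuous at time $2\Delta_0$. Thus $x(2\Delta_0)=\lim_iS_{\Delta_i}z_i=0$. Set $u=0$ afterward.

**Part (ii).** For $h\le M^{-4}$, repeat cycles of the fixed duration $\Delta=M^3h$. Stop at the first cycle boundary at which $|x|\le\gamma$. By (17), $\mathbb P(t_f>i\Delta)\le c_h2^{-i}e^{L/2}$, with $c_h$ independent of $L$. Summing gives $T(L)\le\Delta L/(2\ln2)+O(1)$, so $\mathrm{IP}\ge1/(M^3h)$.

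Finally, one fixed $r$ makes $\theta_r(I)\ge0$ for all $h\le1$. So $\rho$ is bounded above for these $h$, and Theorem 1 gives the upper bound. ∎
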